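\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{theorem}{Theorem}
\newcommand{\Ps}{P_{\mathrm{success}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\Ai}{\mathrm{Ai}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Critical Scaling of Unit-Propagation with Regular Heuristics:\\
a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The probability $\Ps$ that a greedy search based on unit-propagation
solves a random $2+p$-SAT instance with $N$ variables is studied at the
ratio $\alpha_H(1+\epsilon N^{-1/3})$ of clauses per variable, where
$\alpha_H$ is the threshold of the heuristic $H$ and $\epsilon$ is fixed.
Deroulers and Monasson found two behaviours: a power law,
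$\Ps\sim A(\epsilon)N^{-\gamma}$, and a stretched exponential,
$-\ln\Ps\sim N^{1/6}\Phi(\epsilon)$. We give a short proof of both laws,
with their exponents and scaling functions. It covers the random and GUC
heuristics for every $p$. More generally, it covers every \emph{regular}
heuristic: one that keeps the instance uniform, has a self-averaging
trajectory with a single contact with the critical line, and obeys moment
conditions at its free steps. The proof evaluates the mean change, in one
step, of three functions of the number of unit-clauses: an exponential, a
quadratic polynomial and an Airy function.
\end{abstract}

\section{Introduction}

A fast randomized algorithm for a hard problem may stop without an answer,
and its quality is measured by the probability $\Ps$ that it finds a
solution. On random inputs this probability often undergoes a transition.
It stays positive for large sizes when the constraints are few, and tends
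to zero when they are many.

The standard example is satisfiability. An instance consists of $\alpha N$
clauses on $N$ Boolean variables, each clause being the OR of some
variables or their negations. In random $2+p$-SAT, a fraction $p$ of the
clauses have length 3 and the others have length 2. A greedy search assigns
the variables one at a time and never backtracks. Clauses shrink along the
way, and those of length one, the unit-clauses, are given priority.

\medskip
\noindent\textsc{Unit-Propagation (UP): if there is a unit-clause, satisfy
one.}
\medskip

\noindent At the other steps a heuristic $H$ decides. The simplest is the
following.

\medskip
\noindent\textsc{Random (R) heuristic: give a random value to a random
unassigned variable.}
\medskip

\noindent The works of Chao and Franco~\cite{CF}, Frieze and
Suen~\cite{FS} and Achlioptas et al.~\cite{AKKK} locate the transition of
this algorithm at
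\begin{equation}\label{alphaR}
 \alpha_{\mathrm R}=\frac1{1-p}\quad\text{if }p\le\frac25,
 \qquad
 \alpha_{\mathrm R}=\frac{24p}{(2+p)^2}\quad\text{if }p\ge\frac25 .
\end{equation}
Other heuristics have their own thresholds $\alpha_H$. Deroulers and
Monasson~\cite{DM04,DM} calculated $\Ps$ at
$\alpha=\alpha_H(1+\epsilon N^{-1/3})$. For R, and for heuristics whose
average trajectory has the same shape, they obtained
\begin{align}
 \Ps&=A_H(\epsilon,p)\,N^{-\gamma}\,[1+o(1)],
 \quad \gamma=\frac{1-p}{6(2-5p)},
 &&\text{if }p<\tfrac25,\label{law1}\\
 \Ps&=\exp\big(-N^{1/6}\,y_H\,\Phi(x_H\epsilon)\,[1+o(1)]\big)
 &&\text{if }p\ge\tfrac25,\label{law2}
\end{align}
where neither $\gamma$ nor $\Phi$ depends on $H$. Their derivation starts
from a recursion for the generating function of the number of
unit-clauses. It assumes that this function has smooth scaling limits,
inverts a Laplace transform, expands the solutions of the resulting
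differential equations, and matches expansions on different time scales.

We know of no earlier rigorous proof of (\ref{law1}) or (\ref{law2}). The
closest rigorous results are the limit of $\Ps$ below the
threshold~\cite{FS}, and the bounds of Coppersmith et al.~\cite{CGHS} on the
number of clauses violated by UP in the critical window of 2-SAT. The
probability that a solution \emph{exists} in that window is a different
quantity, studied in~\cite{BBCKW,Rav}.

In the present paper we prove (\ref{law1}) and (\ref{law2}) for R and for
the GUC heuristic. We prove universality for the regular heuristics of
Section~\ref{regular}, whose definition makes precise the uniformity,
self-averaging and contact assumptions of~\cite{DM}. For these heuristics
the type of contact selects the law. Some restriction on $H$ is necessary,
see Section~\ref{discussion}.

The simplification comes from never solving for the distribution of the
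number of unit-clauses. We apply one step of the search to three test
functions instead. An exponential bounds the moments of this number
(Section~\ref{away}). A quadratic polynomial gives its mean, and with it the
exponent $\gamma$ (Section~\ref{two}). An Airy function, perturbed in two
opposite directions, gives both bounds in (\ref{law2})
(Section~\ref{three}). The only limit theorem we need is the martingale
central limit theorem, for the prefactor in (\ref{law1}).

The formulas, including the role of the Airy function, are due to Deroulers
and Monasson, and each of our devices has a classical origin. Treating
unit-clauses as a queue, and ending on a sparse instance, are
standard~\cite{FS,Ach}. The exponential bound follows Hajek~\cite{Haj}. The
quadratic identity is Kendall's method for the mean length of a
queue~\cite{Ken}. Perturbing a solution into strict sub- and supersolutions
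is usual in the theory of viscosity solutions, see e.g.~\cite{BS}. Reflected
Brownian motion with parabolic drift describes critical random
graphs~\cite{Ald}, and Airy eigenfunctions govern random walks penalized by
their area~\cite{ISV}.

\section{Definitions and statement of the result}

\subsection{Random $2+p$-SAT and greedy search}

An instance has $\lfloor\alpha N\rfloor$ independent clauses. Each has
length 3 with probability $p$ and length 2 otherwise, on distinct uniformly
chosen variables with fair signs. A step assigns one variable, removes the
satisfied clauses and erases the false literals. If unit-clauses are
present, the step is \emph{forced} and satisfies one of them, chosen at
random. Otherwise it is \emph{free} and follows $H$. The run \emph{survives}
as long as no empty clause appears, and $\Ps$ is the probability that it
survives $N$ steps. The GUC heuristic~\cite{CF} satisfies a random literal of
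a random shortest clause, and acts as R if no clause is left.

Let $C_j$ be the number of $j$-clauses after $T$ steps. Throughout, $p$ and
$\epsilon\in\mathbb R$ are fixed, and
\[
 n=N-T,\qquad t=T/N,\qquad h=N^{-1/3},\qquad
 \alpha=\alpha_H(1+\epsilon h).
\]
We write $x_+=\max(x,0)$ and omit the rounding of times to integers.

\subsection{Regular heuristics}\label{regular}

The \emph{trajectory} of a heuristic is the typical value $d_\alpha(t)$ of
$C_2/n$. We take it to be nonnegative and locally Lipschitz in $(\alpha,t)$
for $\alpha$ near $\alpha_H$ and $0\le t<1$, with
$d_\alpha(0)=\alpha(1-p)$. Put
\[
 d=d_{\alpha_H},\qquad \delta=1-d .
\]
We call $H$ \emph{regular} if the following four conditions hold, for
$t\le\theta$ and every fixed $\theta<1$.

\begin{description}
\item[(H1) Uniformity.] There is a filtration $(\F_T)$, recording at least
the assigned variables and the numbers $C_j$, such that given $\F_T$ the
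remaining clauses are independent and uniform for their lengths.

\item[(H2) Self-averaging.] There is a sequence $\eta_N=o(h)$ such that,
except with probability at most $\exp(-N^{1/3-o(1)})$,
\begin{equation}\label{course}
 |C_2/n-d_\alpha(t)|\le\eta_N,\qquad (C_2+C_3)/n\le\rho(t)
\end{equation}
as long as the run survives. Here $\rho$ is a fixed continuous function with
$\rho(1)=0$.

\item[(H3) Single contact.] The function $\delta$ is positive on $[0,1)$
except at one point $t^*$. As $(\alpha,t)\to(\alpha_H,t^*)$,
\[
 1-d_\alpha(t)=b|t-t^*|^m-a\Big(\frac{\alpha}{\alpha_H}-1\Big)
 +O(|t-t^*|^{m+1})+o(|\alpha-\alpha_H|)
\]
with $a,b>0$. The contact is either \emph{secant} ($m=1$ and $t^*=0$) or
\emph{tangent} ($m\ge2$).

\item[(H4) Free steps.] At a free step, let $Z$ be the number of clauses
containing the assigned variable, and $B\le Z$ the number of unit-clauses
created. Given $\F_T$, and as long as (\ref{course}) holds,
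\[
 \E e^{Z}=O(1),\qquad \E B=\mu_1(t)+O(h),\qquad
 \E B(B-1)=\mu_2(t)+O(h).
\]
Here $\mu_1,\mu_2$ are the first two factorial moments of a law $\nu_t$ on
$\{0,1,\dots\}$ with $\sum_je^j\nu_t(j)=O(1)$. They are locally Lipschitz,
and $\mu_1(t^*)>0$.
\end{description}

Conditions (H1)--(H3) are precise forms of the assumptions in
\cite[Sections 3.1, 3.3, 5.2.5 and 6.1.3]{DM}. That paper gives $B$ the same
binomial law at free and forced steps. Condition (H4) also allows other laws
at free steps.

\subsection{The two scaling laws}

For the power law, let $\beta=(2-5p)/[2(1-p)]$, so that
$\gamma=1/(12\beta)$. From a standard Brownian motion $\mathcal B$, define
\begin{equation}\label{X}
 \mathcal Y_s=\mathcal B_s+\epsilon s-\tfrac12\beta s^2,\qquad
 X_s=\mathcal Y_s-\min_{s'\le s}\mathcal Y_{s'},\qquad
 P_L=\E\exp\Big(-\frac12\int_0^LX_s\,\dd s\Big).
\end{equation}
The prefactor has a universal part $\Psi$ and a part $F_H$ that does not
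depend on $\epsilon$:
\begin{gather}
 \Psi(\epsilon,\beta)=\lim_{L\to\infty}
 \Big(-\ln P_L-\frac{\ln L}{4\beta}\Big),\label{Psi}\\
 F_H=\lim_{\theta\to1}\int_0^\theta f(t)\,\dd t,\qquad
 f=\frac{\sigma}{4(1-t)\delta}-\frac1{4\beta t},\qquad
 \sigma=\frac{d^2\mu_1+\delta\mu_2}{\mu_1+\delta}.\label{FH}
\end{gather}

For the stretched exponential, we use the following facts on the Airy
function~\cite[Section 10.4]{AS}. It solves $\Ai''(z)=z\Ai(z)$, it is
positive to the right of its largest zero $z_1$, and
$\Ai'(z)/\Ai(z)=-\sqrt z+O(1/z)$ as $z\to\infty$. On $(z_1,\infty)$, the
function $v=-\Ai'(z)/\Ai(z)$ has derivative
$v^2-z=\Ai(z)^{-2}\int_z^\infty\Ai^2>0$. It therefore has a smooth inverse
$z(v)$, defined on $\mathbb R$. Put
\begin{equation}\label{Phi}
 \lambda(v)=\frac{v^2-z(v)}2>0,\qquad
 \Phi_m(x)=\int_0^\infty\lambda(w^m-x)\,\dd w .
\end{equation}
The integral is finite for $m\ge2$, since $\lambda(v)=O(1/v)$ as
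$v\to\infty$.

\begin{theorem}
\emph{(i)} Let $H$ be regular with a secant contact. Then $p<2/5$,
$\alpha_H=1/(1-p)$ and $b=\beta$. The limits \eqref{Psi} and \eqref{FH} exist
and are finite, and
\[
 -\ln\Ps=\frac{\ln N}{12\beta}+\Psi(\epsilon,\beta)+F_H+o(1).
\]
\emph{(ii)} Let $H$ be regular with a tangent contact. Put
$k=(1-t^*)^{1/3}$, and $\iota=2$ if $t^*>0$, $\iota=1$ if $t^*=0$. Then
\[
 -\ln\Ps=N^{\frac{m-1}{3m}}\big[y_H\Phi_m(x_H\epsilon)+o(1)\big],
 \qquad x_H=ka,\qquad y_H=\iota\,k^{-2}(kb)^{-1/m}.
\]
\emph{(iii)} R and GUC are regular for every $p\in[0,1]$. Their contact is
secant if $p<2/5$. It is tangent if $p\ge2/5$, with $m=2$ and
$y_H=\iota\sqrt k$.
\end{theorem}

This gives (\ref{law1}) with $A_H=e^{-\Psi-F_H}$, and (\ref{law2}) with
$\Phi=\Phi_2$. We check in Sections~\ref{final2} and~\ref{final3} that these
are the functions of~\cite{DM}. Part (iii) is proved in
Appendix~\ref{app}.

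\section{Test function framework for the kinetics of search}

Let $H$ be regular, and fix $\theta\in(t^*,1)$. We follow the search up to
time $\theta N$. Error terms are uniform in $T\le\theta N$ and in the
history of the run. Constants may depend on $H,p,\epsilon,\theta$.

\subsection{One step of the search}

Write $Q=Q_T=C_1$ and $Q'=Q_{T+1}$. During the step, $W=(Q-1)_+$
unit-clauses wait. By (H1), each of them is independently falsified with
probability $1/(2n)$ and satisfied with probability $1/(2n)$. Given $\F_T$,
the run thus survives the step with probability
\[
 \pi=\Big(1-\frac1{2n}\Big)^W .
\]
Let $\E_T$ denote expectation given $\F_T$ and the survival of this step.
Under $\E_T$,
\begin{equation}\label{step}
 Q'=W-D+B,\qquad D\sim\Bin\Big(W,\frac1{2n-1}\Big),
\end{equation}
where $B$ counts the new unit-clauses. At a forced step,
$B\sim\Bin(C_2,1/n)$ independently of $D$.

We remove the atypical runs once and for all. If (\ref{course}) fails while
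the run survives, we say that the run goes \emph{off course}. From then on
we discard the instance and let $Q$ evolve by the same rules, drawing $B$
from $\Bin(\lfloor nd_\alpha(t)\rfloor,1/n)$ when $Q\ge1$ and from $\nu_t$
when $Q=0$. This changes any probability by at most
$\exp(-N^{1/3-o(1)})$. In the modified process, the estimates on $B$ in (H4)
hold at every free step, and every forced step has
\begin{equation}\label{forced}
 \E_TB=d_\alpha(t)+o(h)=d(t)+O(h),\qquad
 \E_TB(B-1)=d(t)^2+O(h),\qquad \E_Te^B=O(1).
\end{equation}

\subsection{Averages over the surviving runs}

Let $S_T$ be the probability that the modified process survives $T$ steps,
and $\av{\cdot}_T$ the average conditioned on this event. For any test
function $\varphi$,
\begin{equation}\label{rec}
 S_{T+1}=S_T\av{\pi}_T,\qquad
 \av{\varphi(Q_{T+1})}_{T+1}
 =\frac{\av{\pi\,\E_T\varphi(Q')}_T}{\av{\pi}_T}.
\end{equation}

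\section{The probability of success away from the critical window}
\label{away}

The \emph{critical window} is the set of times with $|t-t^*|<Lh^{1/m}$, where
$L$ is a large constant. Limits are taken in the order $N\to\infty$,
$L\to\infty$, $\theta\to1$. In estimates outside the window, the implied
constants do not depend on $L$.

\subsection{The number of unit-clauses}

We show that, for $L$ large and every $T\le\theta N$ outside the window,
\begin{equation}\label{mom}
 \av{Q^j}_T=O\big(\delta(t)^{-j}\big),\qquad j=1,2,3 .
\end{equation}

Take $\vartheta\in[h,\frac12]$ and
$\psi(q)=e^{\vartheta q}-1-\vartheta q$. For $q\ge0$ we have
$0\le\vartheta\psi\le\psi'\le\vartheta e^{\vartheta q}$ and
$e^{\vartheta q}\le2(\psi+1)$. Consider a forced step $r$ and write
$\delta_r=\delta(r/N)$. Since $Q'\le Q+B-1$, Taylor's formula and
(\ref{forced}) give
\[
 \E_r\psi(Q')\le\psi(Q)+\psi'(Q)\,[-\delta_r+O(h)]
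 +O(\vartheta^2e^{\vartheta Q})
 \le(1-\vartheta\delta_r+C\vartheta^2)\,\psi(Q)+C\vartheta^2,
\]
with $C$ independent of $\vartheta$. The last bound also holds at a free
step, where $\E_r\psi(B)=O(\vartheta^2)$. It is an increasing function of
$Q$, while $\pi$ is decreasing, so their covariance is nonpositive. Hence
the weight $\pi$ in (\ref{rec}) may be dropped:
\[
 \av{\psi(Q)}_{r+1}\le
 e^{-\vartheta\delta_r+C\vartheta^2}\av{\psi(Q)}_r+C\vartheta^2 .
\]
Since $Q_0=0$, it follows that
\begin{equation}\label{iter}
 \av{\psi(Q)}_T\le C\vartheta^2\sum_{i=0}^{T-1}
 \exp\big(C\vartheta^2i-\vartheta(\delta_{T-i}+\dots+\delta_{T-1})\big).
\end{equation}

By (H3), $\delta(t)\asymp|t-t^*|^m$ on $[0,\theta]$. At least a quarter of
the points $t-1/N,\dots,t-i/N$ lie at distance $|t-t^*|/2$ or more from
$t^*$. Thus $\delta_{T-i}+\dots+\delta_{T-1}\ge c\,i\,\delta(t)$ for a
constant $c\in(0,\frac12]$. Choose $\vartheta=c\,\delta(t)/(C+1)$, which
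exceeds $h$ when $L$ is large. The right side of (\ref{iter}) is then at most
$C\vartheta^2\sum_ie^{-\vartheta^2i}=O(1)$, and (\ref{mom}) follows.

\subsection{The last steps}\label{last}

Suppose that $-\ln S_{\theta N}=O(N^{\zeta})$ for some $\zeta<1/3$, as we
shall find in both classes. We show that, for $\theta$ close to 1,
\begin{equation}\label{end}
 1-72\rho(\theta)^2-o(1)\le\Ps/S_{\theta N}\le1+o(1).
\end{equation}
The probability of going off course is $o(S_{\theta N})$, which gives the
upper bound.

For the lower bound, take a run that survives on course until $\theta N$,
and join each remaining clause to its variables. Suppose that this graph is
a forest with at most one unit-clause in each tree. Any step preserves this
property. Indeed, the tree of the assigned variable contains no waiting
unit-clause, and it splits into trees in each of which at most one clause has
been shortened. Such a run succeeds whatever the heuristic does.

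Let $\omega=6(C_2+C_3)/(n-1)$, so that
$\omega\le6\rho(\theta)+o(1)\le\frac12$. Two given variables lie together in
at most $\omega/n$ clauses on average. By (H1), the expected number of
cycles is at most $\sum_{j\ge2}\omega^j\le2\omega^2$. The expected number of
paths between two unit-clauses is at most
$Q^2\sum_{j\ge0}n^{j+1}n^{-2}(\omega/n)^j\le2Q^2/n$. Since
$\av{Q^2}_{\theta N}=O(1)$ by (\ref{mom}), this proves (\ref{end}).

\section{The 2-SAT class (power law class)}\label{two}

Let the contact be secant. From $d_\alpha(0)=\alpha(1-p)$ we get
$\alpha_H=1/(1-p)$ and $a=1$. The window ends at $T_L=LN^{2/3}$. For now, read
(\ref{X}) and (\ref{FH}) with $b$ in place of $\beta$. We show in
Section~\ref{slope} that the two are equal.

\subsection{The non-critical time regime}

We use the test function
\[
 \varphi_T(q)=q(q-1)+\kappa(t)\,q,\qquad
 \kappa=\frac{d^2-\mu_2}{\mu_1+\delta}.
\]
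The coefficient $\kappa$ is Lipschitz on $[0,\theta]$, and is chosen so that
$d^2-\kappa\delta=\mu_2+\kappa\mu_1=\sigma$. At a forced step $Q=W+1$. By
(\ref{step}) and (\ref{forced}), the means of $Q'(Q'-1)$ and $Q'$ are then
$W(W-1)+2Wd+d^2$ and $W+d$, up to $O(hQ+Q^2/N)$. At a free step $Q=W=0$, and
they are $\mu_2$ and $\mu_1$, up to $O(h)$. In both cases,
\begin{equation}\label{quad}
 \E_T\varphi_T(Q')-\varphi_T(Q)=\sigma-2\delta W+O(h+hQ+Q^2/N).
\end{equation}

Let $T\ge T_L$ and $M_T=\av{\varphi_T(Q)}_T$, which is $O(\delta^{-2})$ by
(\ref{mom}). Since $0\le1-\pi\le Q/n$, dropping the weight $\pi$ in
(\ref{rec}) costs $O(N^{-1}\delta^{-3})=O(h/\delta)$, again by (\ref{mom}).
Also $\varphi_{T+1}(q)-\varphi_T(q)=O(q/N)$. Averaging (\ref{quad}) therefore
gives
\[
 M_{T+1}-M_T=\sigma-2\delta\av W_T+O(h/\delta),
\]
and so
\[
 -\ln\av\pi_T=\frac{\av W_T}{2n}+O\Big(\frac{\av{Q^2}_T}{N^2}\Big)
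 =\frac{\sigma}{4n\delta}-\frac{M_{T+1}-M_T}{4n\delta}
 +O\Big(\frac h{N\delta^2}\Big).
\]

We sum over $T_L\le T<\theta N$, using $\delta\asymp t\ge Lh$. The last term
contributes $O(1/L)$. The increments of $1/(n\delta)$ are
$O(N^{-2}\delta^{-2})$, so summation by parts bounds the contribution of the
middle term by $O(N^{-1}(Lh)^{-3})=O(L^{-3})$. The first term equals
$1/(4bT)+f(t)/N$. The function $f$ is continuous and bounded on $(0,\theta]$,
because $\sigma=1+O(t)$ and $\delta=bt+O(t^2)$. Hence
\begin{equation}\label{out2}
 \ln\frac{S_{T_L}}{S_{\theta N}}
 =\frac1{4b}\ln\frac{\theta N^{1/3}}L+\int_0^\theta f(t)\,\dd t
 +O(1/L)+o(1).
\end{equation}

\subsection{The critical time regime}

We show that, for fixed $L$,
\begin{equation}\label{in2}
 S_{T_L}\longrightarrow P_L .
\end{equation}
Let $\tilde\PP$ be the law under which each step is drawn conditionally on
its own survival. Any history that survives $T_L$ steps has a probability
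equal to its $\tilde\PP$-probability times $\prod_{T<T_L}\pi$. In particular
$S_{T_L}=\tilde\E\prod_{T<T_L}\pi$.

Write $Q_T=Y_T+I_T$, where $Y_T$ sums $B-1-D$ over the forced steps before
$T$, and $I_T$ sums $B$ over the free steps. Let $B^*$ be the largest value of
$B$ in the window. For $r\le T$ we have $I_T\ge I_r\ge-Y_r$. If $r$ is the
last free step before $T$, then $I_T\le-Y_r+B^*$. Thus
\begin{equation}\label{refl}
 0\le Q_T-\Big(Y_T-\min_{r\le T}Y_r\Big)\le B^* ,
\end{equation}
and $\tilde\E B^*=O(\ln N)$ by the bound on $\E_Te^B$.

Let $Y^\circ$ be the sum $Y$ without the terms $D$. Its increments have
conditional mean $O(h)$ and bounded variance, so Doob's inequality gives
$\tilde\E\max|Y^\circ|=O(1/h)$. By (\ref{refl}),
$Q_T\le2\max|Y^\circ|+B^*$. Consequently $\tilde\E\sum D=O(1)$ and
$\tilde\E I_{T_L}=O(1/h)$. Each free step adds at least $\mu_1(0)/2$ to $I$
on average. The expected number of free steps is therefore $O(1/h)=o(T_L)$.

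At a forced step at time $T=sN^{2/3}$, the increment of $Y^\circ$ has mean
$h(\epsilon-bs)+o(h)$, variance $1+o(1)$ and a bounded third absolute
moment. We apply the martingale central limit theorem
\cite[Theorem 18.2]{Bil}: if the summed conditional variances of an array of
martingale differences up to each time $s$ tend to $s$ in probability, and
Lindeberg's condition holds, then the partial sums converge in law to
Brownian motion. It shows that $hY_{sN^{2/3}}$ converges to $\mathcal Y_s$ as
a process on $[0,L]$. By (\ref{refl}), $hQ_{sN^{2/3}}$ converges to $X_s$.
Hence $\prod_{T<T_L}\pi$ converges in law to $\exp(-\frac12\int_0^LX_s\,\dd s)$.
The product lies in $[0,1]$, and (\ref{in2}) follows.

\subsection{Universality of the exponent}\label{slope}

Stop the run when it fails, goes off course or reaches $T_L$. By (H1) and
(H4), the increments of $C_2$ and $C_3$ have bounded conditional second
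moments. So, uniformly in time and in probability, $C_2/n\to1$ and
$C_3/n\to p/(1-p)$. The mean increment of $C_2$ at a forced step is then
\[
 -\frac{2C_2}n+\frac{3C_3}{2n}=-1-\beta+o(1).
\]
By (\ref{in2}), the run survives on course until $T_L$ with probability
bounded away from zero. Except with probability $o(1)$, such a run has
$o(T_L)$ free steps, and the martingale part of $C_2$ is $o(T_L)$. Then $C_2$
changes by $-(1+\beta)T_L+o(T_L)$, so $C_2/n$ changes by $-\beta Lh+o(h)$. By
(\ref{course}) and (H3), it changes by $-bLh+o(h)$. Hence $b=\beta$, and
$b>0$ forces $p<2/5$.

\subsection{Final result for $\Ps$}\label{final2}

Equations (\ref{out2}) and (\ref{in2}) give
\[
 -\ln S_{\theta N}-\frac{\ln N}{12\beta}-\frac{\ln\theta}{4\beta}
 -\int_0^\theta f(t)\,\dd t
 =\Big[-\ln P_L-\frac{\ln L}{4\beta}\Big]+O(1/L)+o(1).
\]
The left side does not depend on $L$, and the bracket does not depend on
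$N$. By Cauchy's criterion, both converge to the same finite limit $\Psi$.
Now insert (\ref{end}) and let $\theta\to1$. The same argument shows that
$F_H$ exists, and proves part (i) of the theorem. \qed

\medskip
To compare with~\cite{DM}, kill $X$ at rate $X/2$. By It\^o's formula, its law
$\varrho$ is a weak solution of
\[
 \partial_s\varrho=\tfrac12\partial_x^2\varrho
 +(\beta s-\epsilon)\,\partial_x\varrho-\tfrac12x\varrho
\]
with zero flux at $x=0$, started from a point mass at 0. This is the
reaction-diffusion equation of \cite[Section 5.1]{DM}, whose time variable is
$s-\epsilon/\beta$. Thus $\Psi$ is the scaling function called $H$ there. For
the R heuristic, $\sigma=d^2$ and $d=(1-t)(1+(1-\beta)t)$, and (\ref{FH})
gives their constant
\[
 F_{\mathrm R}=\frac{(1-\beta)\ln\beta}{4\beta}-\frac{3-\beta}8 .
\]

\section{The 3-SAT class (stretched exponential class)}\label{three}

Let the contact be tangent. Call $T_-$ and $T_+$ the ends of the window, with
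$T_-=0$ if $t^*=0$.

\subsection{The critical time regime}

Fix $L$. In the window, put
\[
 \ell=kN^{1/3},\qquad x=Q/\ell,\qquad t=t^*+sh^{1/m},\qquad
 v=v_T=k\,(b|s|^m-a\epsilon),\qquad \lambda_T=\lambda(v_T).
\]
Then $n=\ell^3(1+O(h^{1/m}))$ and $1-d_\alpha(t)=(v+o(1))/\ell$. The
parameter $v$ is bounded, and it changes by $O(h^{3-1/m})=o(\ell^{-2})$ in one
step. Our test function and its perturbation are
\[
 u_T(x)=e^{vx}\,\frac{\Ai(x+z(v))}{\Ai(z(v))},\qquad g(x)=1+e^{-x}.
\]
The function $u=u_T$ is positive on $[0,\infty)$. Together with each of its
derivatives in $x$ and $v$, it is $O(e^{-x})$. Airy's equation and the
definition of $z(v)$ give
\begin{equation}\label{eigen}
 \tfrac12u''-vu'-\tfrac12xu=-\lambda_Tu,\qquad u(0)=1,\qquad u'(0)=0 .
\end{equation}
For $\varphi=u$ or $g$, consider the rescaled mean change in one step,
failure included:
\[
 \Lop\varphi=\ell^2\big[\pi\,\E_T\varphi_{T+1}(Q'/\ell)-\varphi_T(x)\big].
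\]
There are three cases, and in each the estimates are uniform in $x$.

\begin{itemize}
\item \emph{Forced step with $x\le\ln^2N$.} The jump $Q'-Q=B-1-D$ has mean
$-(v+o(1))/\ell$, second moment $1+o(1)$ and a bounded third absolute moment.
Also $\pi=1-(x+o(1))/(2\ell^2)$. Taylor's formula gives
$\Lop\varphi=\frac12\varphi''-v\varphi'-\frac12x\varphi+o(1)$. Thus
$\Lop u+\lambda_Tu=o(1)$ by (\ref{eigen}), and $\Lop g\le O(1)-x/2$.

\item \emph{Forced step with $x>\ln^2N$.} By Markov's inequality for $D$, we
have $Q'\ge Q/2$ except with probability $O(1/N)$. So
$\E_Te^{-Q'/\ell}=o(\ell^{-2})$. Again $\Lop u+\lambda_Tu=o(1)$, and
$\Lop g\le\ell^2(\pi-1)+o(1)\to-\infty$.

\item \emph{Free step.} Here $x=0$ and $\pi=1$. Since $u(0)=1$ and $u'(0)=0$,
we have $\Lop u=O(1)$. On the other hand
$\Lop g=-\ell\,\E_TB+O(1)\to-\infty$, because $\mu_1(t^*)>0$.
\end{itemize}

Let $\Lambda$ be a constant larger than every $\lambda_T+1$. Since $u$ is
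bounded below on bounded sets of $x$, there is a constant $C$ such that
$\Lop g+\Lambda g\le Cu-1$ at all forced steps. For each fixed
$\xi\in(0,1)$ and $N$ large, all three cases then give
\[
 |\Lop u+\lambda_Tu|+\frac\xi C\,(\Lop g+\Lambda g)\le\xi u .
\]
Hence the functions $u^\pm=u\pm(\xi/C)\,g$ satisfy, at every step of the
window,
\begin{equation}\label{barrier}
 \Lop u^+\le-(\lambda_T-\xi)\,u^+,\qquad
 \Lop u^-\ge-(\lambda_T+\xi)\,u^- .
\end{equation}

Put $U^\pm_T=S_T\av{u_T^\pm(x)}_T$. By (\ref{rec}) and (\ref{barrier}),
\begin{equation}\label{Upm}
 U^+_{T+1}\le\Big(1-\frac{\lambda_T-\xi}{\ell^2}\Big)U^+_T,\qquad
 U^-_{T+1}\ge\Big(1-\frac{\lambda_T+\xi}{\ell^2}\Big)U^-_T .
\end{equation}
The function $u^+$ lies between two positive constants, so
$U^+_T\asymp S_T$. The function $u^-$ is bounded, so $U^-_T\le O(S_T)$.
Finally, $\av x_{T_-}=O(1)$, by (\ref{mom}) or because $Q_0=0$. Therefore
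$\av u_{T_-}$ is bounded below, and for small $\xi$ so is
$U^-_{T_-}/S_{T_-}$, by a positive constant. Iterating the two inequalities
(\ref{Upm}) gives
\[
 \Big|\ln\frac{S_{T_-}}{S_{T_+}}
 -\frac1{\ell^2}\sum_{T_-\le T<T_+}\lambda_T\Big|
 \le\xi\,\frac{T_+-T_-}{\ell^2}+O(1),
\]
where the last constant depends on $\xi$. A unit interval of $s$ contains
$Nh^{1/m}$ steps, and $Nh^{1/m}/\ell^2=k^{-2}N^{\frac{m-1}{3m}}$. Since $\xi$
is arbitrarily small,
\begin{equation}\label{in3}
 \ln\frac{S_{T_-}}{S_{T_+}}=N^{\frac{m-1}{3m}}
 \Big[\frac\iota{k^2}\int_0^L\lambda(kbs^m-ka\epsilon)\,\dd s+o(1)\Big].
\end{equation}

\subsection{Final result for $\Ps$}\label{final3}

Outside the window, Jensen's inequality and (\ref{mom}) give
\[
 0\le-\ln\av\pi_T\le\av Q_T/n=O\big(N^{-1}|t-t^*|^{-m}\big).
\]
These terms sum to $O(L^{1-m}N^{\frac{m-1}{3m}})$. Add (\ref{in3}), apply
(\ref{end}) with one fixed $\theta$ close to 1, and let $L\to\infty$. The
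substitution $w=(kb)^{1/m}s$ gives part (ii) of the theorem. \qed

\medskip
For $m=2$, take $z=z(w^2-x)$ as the variable in (\ref{Phi}). Since
$\dd v/\dd z=v^2-z$,
\[
 \Phi_2(x)=\frac14\int_{z(-x)}^\infty
 \Big[\frac{\Ai'(z)^2}{\Ai(z)^2}-z\Big]^2
 \frac{\dd z}{\sqrt{x-\Ai'(z)/\Ai(z)}},
\]
which is the function $\Phi$ of \cite[Section 6.1.1]{DM}.

\subsection{Case of longer clauses}

The proof of part (ii) uses the lengths of the clauses only in
Section~\ref{last}. For clauses of lengths 2 to $K$, replace $C_2+C_3$ by
$C_2+\dots+C_K$ there and in (\ref{course}), and replace 6 by $K(K-1)$. Part
(ii) then holds for any heuristic that is regular on such instances. This
gives the exponents $\frac13(1-\frac1m)$ of \cite[Section 6.3]{DM}.

\section{Discussion and perspectives}\label{discussion}

The proof shows why the law of a free step matters so little. In the power
law class it changes only the linear coefficient $\kappa$, which affects
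$F_H$ but not $\gamma$ or $\Psi$. In the stretched exponential class it is
invisible at first order because $u'(0)=0$, and the perturbation $g$ absorbs
what remains.

Universality cannot hold for every heuristic. At $p=0$, let each free step
follow a solution of the remaining instance whenever there is one. This
search obeys UP and succeeds on every satisfiable instance. Its threshold is
$\alpha=1$, where $\Ps$ stays bounded away from zero~\cite{BBCKW,CGHS},
contrary to (\ref{law1}).

Two other topics of~\cite{DM} are not treated here. The first is the
heuristics HL, CL and KCNFS, which inspect the numbers of occurrences of
literals and do not satisfy (H1). Our theorem makes no claim about them. The
second is the corrections beyond the accuracy of (\ref{law1}) and
(\ref{law2}), such as the constant and logarithmic terms proposed for
$\ln\Ps$ in the stretched exponential class. These would require a finer test
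function than $u$.

\appendix
\section{Resolution trajectories of R and GUC}\label{app}

We prove part (iii). Let the search continue after a failure, discarding the
empty clauses. A step of R or GUC exposes at most one whole clause, chosen
without regard to its content, and then the occurrences of the assigned
variable. The unexposed literals stay uniform, which is (H1); see
also~\cite{CF,Ach}. The trajectories will be
\[
 d_\alpha(t)=\alpha(1-t)\big(1-p+\tfrac32pt\big)\quad\text{for R},\qquad
 d_\alpha(t)=G(t)_+\quad\text{for GUC},
\]
where $G(t)=\alpha[1-p+\frac34pt(2-t)]+\ln(1-t)$.

\paragraph{Contact.} The trajectory of R and the function $G$ increase with
$\alpha$ and are concave in $t$. Let $\alpha_H$ be the ratio at which their
maximum on $[0,1)$ equals 1. At $\alpha=1/(1-p)$, both start from 1 with slope
$-\beta$. So the contact is secant if $p<2/5$, tangent with $t^*=0$ if
$p=2/5$, and tangent with $t^*>0$ if $p>2/5$. In the tangent cases,
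differentiation gives $m=2$ and
\[
 b=\tfrac32\alpha_Hp=(1-t^*)^{-2}=k^{-6},
\]
whence $y_H=\iota\sqrt k$. For R we recover (\ref{alphaR}), with $a=1$ and,
for $p\ge2/5$, $k^3=(2+p)/(6p)$. For GUC, $a=1-\ln(1-t^*)$. This proves (H3).

\paragraph{Self-averaging.} Put $\eta=h/\ln N$. Consider a martingale whose
increments $\Delta$ have a bounded conditional exponential moment. For small
$|\vartheta|$, the conditional mean of $e^{\vartheta\Delta}$ is at most
$e^{C\vartheta^2}$. By Doob's inequality, the martingale moves by at most
$N\eta$ during $N$ steps, except with probability
$2e^{-cN\eta^2}=\exp(-N^{1/3-o(1)})$. We apply this to the initial numbers of
clauses and, up to time $\theta N$, to the martingale parts of
$N^3C_3/n^3$, $N^2C_2/n^2$, $N(C_1+C_2)/n$ and $\sum B$. We work on the event
that all these bounds hold.

For R, the conditional mean increments of $C_3/n^3$ and $C_2/n^2$ are
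$O(N^{-4})$ and $\frac32C_3/n^3+O(N^{-3})$. Summing them gives
$C_3/n=\alpha p(1-t)^2+O(\eta)$ and $C_2/n=d_\alpha(t)+O(\eta)$.

For GUC, let $V=C_1+C_2$. If $V>0$, the step selects and removes one of these
$V$ clauses, and each of the others disappears with probability $1/n$. Let
$\chi_T$ indicate that the step selects a 3-clause, which requires $V=0$. The
conditional mean increments of $C_3/n^3$ and $V/n$ are
\[
 -\frac{\chi_T}{n^3}+O(N^{-4})\qquad\text{and}\qquad
 \frac{3C_3}{2n^2}-\frac{\mathbf 1_{V>0}}n+O(N^{-2}).
\]
Write $n_r=N-r$. Summing gives $C_3/n\le\alpha p(1-t)^2+O(\eta)$ and
\[
 \frac{V_T}n=G(t)+J_T+O(\eta),\qquad
 J_T=\sum_{r<T:\,V_r=0}
 \Big(\frac1{n_r}-\frac{3\chi_r}{2n_r^3}\sum_{r<i<T}n_i\Big).
\]
Each term of $J_T$ is nonincreasing in $T$, and it is positive because
$\sum_{r<i<T}n_i\le n_r^2/2$. In particular $V_T/n\ge G(t)_+-O(\eta)$.

If $V$ has no zero before $T$, then $J_T=0$. Otherwise let $r$ be its last
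zero, so that $J_T\le J_r+1/n_r=-G(r/N)+O(\eta)$. We have
$G(t)-G(r/N)\le G(t)_+$: either $G(r/N)\ge0$, or the concave function $G$,
which starts at $G(0)\ge0$, decreases after $r/N$. In all cases
$V_T/n=G(t)_++O(\eta)$.

It remains to replace $V$ by $C_2$. If $r$ is the last free step before $T$,
then $C_1(T)\le1+\sum_{r\le i<T}(B_i-1)$. The conditional mean of $B$ is at
most $V/n\le d_\alpha+O(\eta)$. By (H3), $d_\alpha$ exceeds 1 by $O(h)$ at
most, and only during $O(Nh^{1/2})$ steps. Hence
$C_1=O(Nh^{3/2}+N\eta)=O(N\eta)$. For both heuristics, (H2) follows with
$\eta_N=O(\eta)$ and $\rho(t)$ a constant multiple of $1-t$.

\paragraph{Free steps.} Apart from the selected clause, if any, each clause
contains the assigned variable independently with probability at most $3/n$.
So $\E e^Z=O(1)$. The number $B$ is $\Bin(C_2,1/n)$ for R and
$\Bin((C_2-1)_+,1/n)$ for GUC. Thus (H4) holds with $\nu_t$ the Poisson law
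of mean $d(t)$, for which $\mu_1=d$ and $\mu_2=\sigma=d^2$. \qed

\end{document}
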